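# Root-$n$ Estimation in Partially Linear Additive Functional Regression with Nonsmooth Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** In partially linear additive functional regression, a curve enters the model through the integral of an unknown surface along its graph. We show that the linear coefficients can be estimated at the root-$n$ rate when this surface, and those giving the projection of the scalar predictors, are merely square integrable. We require fully observed curves, fourth moments, identifiability, and one of two conditions on the law of the curves. For curves that have a collision local time and two-point densities below an unbounded nonincreasing envelope $\psi(|s-t|)\ge2$, the minimax truncated squared error is of order $1/n$ if $\psi$ is integrable, and stays bounded away from zero otherwise. For logistic transforms of stationary Gaussian processes with continuous covariance, root-$n$ estimation is possible exactly when the paths are nonconstant. The oracle expansion is attainable throughout the model exactly when the process is not mean-square differentiable.

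*Key words and phrases:* Cross-fitting; Functional data; Local time; Minimax rate; Semiparametric efficiency.

## 1. Introduction

A functional predictor can be combined with scalar predictors through a linear term (Shin, 2009) or through a fully nonparametric one (Aneiros-Pérez and Vieu, 2006). Between the two lies the continuously additive form of Müller et al. (2013) and McLean et al. (2014). Wang and Ruppert (2015) derived its prediction rate in a reproducing kernel Hilbert space (RKHS), and Liu et al. (2022) added a linear part to obtain

$$Y=\int_0^1F_0(t,X(t))\,dt+\mathbf Z^\top\boldsymbol\theta_0+\epsilon,\qquad \boldsymbol\theta_0\in\mathbb R^p. \tag{1.1}$$

Liu et al. (2022) proved that a penalized estimator of $\boldsymbol\theta_0$ is asymptotically normal. They assumed that $F_0$ and the projection of $\mathbf Z$ are strictly smoother than a known RKHS, along with polynomial eigenvalue decay and a kurtosis bound. Their Remark 2 asks what happens when $F_0$ is outside the RKHS.

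Experience with vector predictors suggests that some smoothness must be kept. In the ordinary partially linear model without it, no estimator of the slope converges at a polynomial rate throughout the model (Ritov and Bickel, 1990). For the closely related expected conditional covariance in dimension $d$, the root-$n$ threshold is $d/4$ derivatives on average (Robins et al., 2008, 2009), and cross-fitted estimators are efficient above it (Newey and Robins, 2018; McClean et al., 2024). Results on misspecified kernels, such as those of Zhang et al. (2023), also assume a positive order of smoothness.

We show that model (1.1) behaves differently. For broad classes of curves, **the surfaces need no smoothness at all**, not even continuity. The movement of the curves supplies the regularity that is usually assumed of the regression function. We also determine where this phenomenon ends. An integral test on the two-point densities separates root-$n$ estimation from the absence of any uniformly consistent estimator, and stationary Gaussian curves are classified completely.

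Our estimator combines the double cross-fitting of Newey and Robins (2018) with the averaged kernel least-mean-squares recursion studied by Dieuleveut and Bach (2016). As in Robins et al. (2008) and Kong and Valiant (2018), products over distinct observations estimate powers of an unknown operator without bias. The new ingredients are the kernel, which measures the time two curves spend together, and an analysis that allows this kernel to be infinite on the diagonal. Section 2 gives the estimator and the general results, Section 3 treats examples and Gaussian curves, and Section 4 concludes. The theorems are proved in the Supplementary Material.

We use the following notation. The $L^2$ and Euclidean norms are written $\|\cdot\|$, and the $L^q$ norm is $\|\cdot\|_q$. An operator $A$ has adjoint $A^*$, operator norm $\|A\|_{op}$, and Hilbert–Schmidt norm $\|A\|_{hs}$. We write $(f\otimes g)h=\langle g,h\rangle f$ and $a\wedge b=\min(a,b)$.

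## 2. Collision kernel estimator

Let $X$ be a jointly measurable process, mapped into $[0,1)$ by a fixed increasing transformation if necessary. Its law $P$ is called the design. For $F\in L^2(\mathcal W)$, where $\mathcal W=[0,1]^2$, put

$$AF(x)=\int_0^1F(t,x(t))\,dt.$$

Let $\Pi_N$ average $F(t,\cdot)$ over the dyadic intervals of length $2^{-N}$, and let $\Pi_\infty=I$. For curves $x,y$, define

$$k_N(x,y)=2^N\,\mathrm{Leb}\{t:\lfloor2^Nx(t)\rfloor=\lfloor2^Ny(t)\rfloor\},\qquad k_\infty=\liminf_{N\to\infty}k_N.$$

When the limit exists, we call it the collision local time of $x$ and $y$.

Discarding at most two observations, take $n=3m$ and split the sample into three equal folds. Fix $N\le\infty$ and a step size $\tau$. For a scalar response $V$ and a fold indexed by $1,\dots,m$, compute

$$f_0=0,\qquad f_i=f_{i-1}+\tau\{V_i-f_{i-1}(X_i)\}k_N(X_i,\cdot),\qquad \bar f=\frac1m\sum_{i=1}^mf_i. \tag{2.1}$$

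The recursion never uses $k_N(X_i,X_i)$, which is why $N=\infty$ is allowed.

Apply (2.1) to $Y$ and to each coordinate of $\mathbf Z$. For $i$ in fold $r$, let $\widehat{\boldsymbol\eta}_i$ be the residual of $\mathbf Z_i$ from the fit on fold $r+1$. Let $\widetilde{\mathbf Z}_i$ and $\widetilde Y_i$ be the residuals from the fits on fold $r+2$, with fold indices taken modulo 3. Define

$$\widehat\Sigma_1=\frac1n\sum_i\widehat{\boldsymbol\eta}_i\widetilde{\mathbf Z}_i^\top,\qquad
\widehat{\boldsymbol\theta}=\widehat\Sigma_1^{-1}\frac1n\sum_i\widehat{\boldsymbol\eta}_i\widetilde Y_i,\qquad
\widehat\Sigma_2=\frac1n\sum_i(\widetilde Y_i-\widetilde{\mathbf Z}_i^\top\widehat{\boldsymbol\theta})^2\widehat{\boldsymbol\eta}_i\widehat{\boldsymbol\eta}_i^\top,$$

with $\widehat{\boldsymbol\theta}=0$ if $\widehat\Sigma_1$ is singular.

By a *model* we mean a distribution satisfying (1.1) and the following two assumptions.

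**(A1)** The observations are i.i.d., $F_0\in L^2(\mathcal W)$, and $E\epsilon^4+E\|\mathbf Z\|^4<\infty$. Also, $E[\epsilon\mathbf Z]=0$ and $E[\epsilon AF(X)]=0$ for all $F\in L^2(\mathcal W)$.

**(A2)** For each $j$, $E\{Z_j-A\gamma(X)\}^2$ attains its minimum over $L^2(\mathcal W)$ at some $\gamma_{0j}$. With $\eta_j=Z_j-A\gamma_{0j}(X)$, the matrix $\Sigma_1=E[\boldsymbol\eta\boldsymbol\eta^\top]$ is nonsingular.

A model is *bounded by $M$* if $\|F_0\|$, $\|\gamma_{0j}\|$, $\|\epsilon\|_4$, $\|\eta_j\|_4$, and $\|\Sigma_1^{-1}\|_{op}$ are all at most $M$. We also need one of the following conditions on the design, for some $\kappa<\infty$.

**(D1)** For almost every $(s,t)$, the pair $(X(s),X(t))$ has a density bounded by $\psi(s,t)$, where $\iint\psi\le\kappa$. For an independent copy $X'$ of $X$, the sequence $k_N(X,X')$ converges almost surely.

**(D2)** For every bounded Borel $F$ and every $N\ge0$, we have $E\{A(F-\Pi_NF)(X)\}^2\le\kappa2^{-N}\|F\|^2$.

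Under (D1), take $N=\infty$ and $\tau=m^{-1/2}$. Under (D2), take $N=\lceil\frac12\log_2m\rceil$ and $\tau=c2^{-N}$, for any fixed $c\in(0,1/4]$. Neither choice depends on $\kappa$ or $M$.

Assumptions (A1) and (A2) retain only the moment, existence, and identifiability conditions of Liu et al. (2022). In particular, $E[\mathbf Z|X]$ need not be additive. Attainment of the minimum in (A2) is a real restriction, because the range of $A$ is not closed. In (D1), convergence of $k_N$ in mean square is automatic, and almost sure convergence serves only to make the limit a statistic. Condition (D1) is suited to rough curves, whereas (D2) also admits smooth ones.

Under either condition, $L=AA^*$ is a compact operator on $L^2(P)$. Denote its eigenvalues by $\mu_1\ge\mu_2\ge\cdots$. We say that an estimator has the *oracle expansion* at a model if

$$\sqrt n(\widehat{\boldsymbol\theta}-\boldsymbol\theta_0)=\Sigma_1^{-1}\frac1{\sqrt n}\sum_{i=1}^n\boldsymbol\eta_i\epsilon_i+o_p(1). \tag{2.2}$$

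**Theorem 1.** *Assume (A1), (A2), and either (D1) or (D2).*

*(i) If the model is bounded by $M$, then $E(\|\widehat{\boldsymbol\theta}-\boldsymbol\theta_0\|^2\wedge1)\le C/n$, where $C$ depends only on $M,\kappa,p$ and, under (D2), on $c$.*

*(ii) If $j^{1/2}\mu_j\to0$, which is automatic under (D1), then (2.2) holds. Hence*

$$\sqrt n(\widehat{\boldsymbol\theta}-\boldsymbol\theta_0)\xrightarrow{d}N(0,\Sigma_1^{-1}\Sigma_2\Sigma_1^{-1}),\qquad\Sigma_2=E[\epsilon^2\boldsymbol\eta\boldsymbol\eta^\top].$$

*Moreover, $\widehat\Sigma_1$ and $\widehat\Sigma_2$ are consistent.*

*(iii) Under (D2), at any model bounded by $M$, (2.2) holds with an additional term $\Sigma_1^{-1}\mathbf r_n$. Here $\limsup_nE\|\mathbf r_n\|^2\le C_0pM^4\sqrt c$ for an absolute constant $C_0$.*

The integrability in (D1) cannot be relaxed. For an envelope $\psi$, let $\mathcal P(\psi,M)$ consist of the models bounded by $M$ whose two-point densities are at most $\psi(|s-t|)$ and for which $k_N(X,X')$ converges almost surely. Put

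$$\mathcal R_n=\inf_{\widetilde{\boldsymbol\theta}}\ \sup_{\mathcal P(\psi,M)}E(\|\widetilde{\boldsymbol\theta}-\boldsymbol\theta_0\|^2\wedge1).$$

**Theorem 2.** *Let $M\ge2$, and let $\psi:(0,1]\to[2,\infty)$ be nonincreasing and unbounded. Then*

$$\mathcal R_n\asymp\frac1n\quad\text{if }\int_0^1\psi(u)\,du<\infty,\qquad\qquad
\mathcal R_n\ge\frac1{64}\ \text{ for all }n\quad\text{if }\int_0^1\psi(u)\,du=\infty.$$

Under (D2), the eigenvalue condition in Theorem 1(ii) is also necessary.

**Theorem 3.** *Fix a design satisfying (D2) for which $j^{1/2}\mu_j\not\to0$. No estimator has the oracle expansion at every model with this design, even if the design is known and $(\boldsymbol\eta,\epsilon)$ is standard normal and independent of $X$. This applies to every design satisfying (D2) whose curves have bounded variation with positive probability.*

**Remark 1.** Suppose $\epsilon\sim N(0,\sigma^2)$ is independent of $(X,\mathbf Z)$. The submodel $(F_0-\mathbf h^\top\boldsymbol\gamma_0,\boldsymbol\theta_0+\mathbf h)$ has score $\boldsymbol\eta\epsilon/\sigma^2$, so (2.2) is semiparametric efficiency. In the setting of Theorem 1(ii), knowing that the surfaces are smooth would not reduce the asymptotic variance.

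**Remark 2.** Theorem 1 answers the misspecification question of Liu et al. (2022) for the linear part, using a different estimator. It does not follow by taking the identity as the reproducing kernel operator in their theorem. Indeed, $\mathrm{tr}(A\Pi_NA^*)=2^N$, so $L$ is never of trace class.

## 3. Examples and an application to Gaussian curves

Write $\Lambda(w)=1/(1+e^{-w})$. If $X=\Lambda(W)$, then every term $\int f(t,W(t))dt$ with $f$ measurable and $|f(t,w)|\le C(1+|w|)^a$ equals $AF(X)$ for some $F\in L^2(\mathcal W)$.

### 3.1 Examples

*Rough curves.* Suppose the densities in (D1) are Lipschitz with constants $\ell(s,t)$. The proof of Lemma 1 below gives

$$\sum_N\|L-A\Pi_NA^*\|_{hs}^2\le\iint\sum_N\{\psi\wedge(C4^{-N}\ell^2)\}\le C\iint\psi\log(e+\ell).$$

If the last integral is finite, then $k_N$ converges almost surely and (D1) holds.

For example, let $X=\Lambda(W)$ with $W$ a fractional Brownian motion of index $H\in(0,1)$. For $s<t$, the covariance matrix of $(W(s),W(t))$ has determinant $\Delta\asymp s^{2H}(t-s)^{2H}$. We can take $\psi=C\Delta^{-1/2}$ and $\ell=C\Delta^{-3/2}$, so (D1) holds for every $H$.

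*Random intercept and slope.* Let $X(t)=W(t)+\alpha_1+\alpha_2t\in[0,1)$, where $W$ is an arbitrary process and $(\alpha_1,\alpha_2)$ has a conditional density given $W$ bounded by $\bar p$. Put $G=F-\Pi_NF$, extended by zero, and $J(t,x)=\int_0^xG(t,u)du$. Because $J(t,\cdot)$ vanishes at multiples of $2^{-N}$,

$$\|J(t,\cdot)\|\le2^{-N}\|G(t,\cdot)\|. \tag{3.1}$$

Let hats denote Fourier transforms in the second argument. Plancherel's identity, applied first in the intercept and then in the slope, gives

$$\|AG\|^2\le\bar p\iint\frac{|\widehat G(t,\omega)|^2}{|\omega|}\,d\omega\,dt=\bar p\iint|\widehat G||\widehat J|\le2\pi\bar p\,2^{-N}\|F\|^2.$$

Thus (D2) holds. This gain of half a derivative is familiar from velocity averaging (Golse et al., 1988). It matches the threshold $d/4$ at $d=2$, which explains why smooth curves are the borderline case.

Both conditions persist, with a larger $\kappa$, when the design is reweighted by any bounded likelihood ratio.

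### 3.2 Stationary Gaussian curves

**Theorem 4.** *Let $X=\Lambda(W)$, where $W$ is a stationary Gaussian process with positive variance, continuous covariance, and second spectral moment $s_2\in[0,\infty]$. Consider the models with this design.*

*(a) If $s_2=0$, so that the paths are constant, the minimax truncated squared error over models bounded by $M\ge2$ is at least $1/64$ for all $n$.*

*(b) If $0<s_2<\infty$, then (D2) holds, so Theorem 1(i) and (iii) apply. No estimator has the oracle expansion at every model.*

*(c) If $s_2=\infty$, so that $W$ is not mean-square differentiable, then (D2) holds and $\widehat{\boldsymbol\theta}$ has the oracle expansion at every model.*

The same estimator serves in (b) and (c), and it uses neither the mean nor the covariance of $W$.

## 4. Conclusion

For the designs studied here, root-$n$ estimation of the linear part needs only square integrable surfaces. Whether it is possible, and whether it can be efficient, depends on the law of the curves.

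The results assume fully observed curves and say nothing about recovering $F_0$. The risk bound is uniform, but the normal limit is proved at each fixed model. Uniform confidence intervals of optimal length remain to be studied.

## Supplementary Material

Write $A_N=A\Pi_N$ and $L_N=A_NA_N^*$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $L_N$, with orthonormal eigenfunctions $\phi_j$. Norms of functions of a curve are taken with respect to $P$.

### S1. The operator $A$

**Lemma 1.** *Under (D1) or (D2), $L$ is compact and $\|AF\|_4\le C_\kappa\|F\|$. For finite $N$, the operator $L_N$ has kernel $k_N$, and*

$$\sum_j\lambda_j\phi_j^2\le2^N,\qquad\lambda_j\le\mu_j\le\lambda_j+\|A-A_N\|_{op}^2\le2^N/j+\|A-A_N\|_{op}^2. \tag{S.1}$$

*Under (D1), $L$ has kernel $k_\infty$, and $\int k_\infty(x,y)^2dP(y)\le\kappa$ for every $x$.*

*Proof.* Under (D1), the density $p_{s,t}$ of $(X(s),X(t))$ satisfies $\iint\|p_{s,t}\|^2ds\,dt\le\kappa$. By Tonelli's theorem and the Cauchy–Schwarz inequality, $A$ is well defined and bounded, and $A^*A$ is Hilbert–Schmidt with kernel $p_{s,t}$. Under (D2), taking $N=0$ gives $\|AF\|\le(1+\sqrt\kappa)\|F\|$ for bounded $F$. Monotone convergence extends this bound, and hence (D2), to $L^2(\mathcal W)$.

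For finite $N$, let $\Phi_x(t,u)=2^N1\{\lfloor2^Nu\rfloor=\lfloor2^Nx(t)\rfloor\}$. Then $A_NF(x)=\langle F,\Phi_x\rangle$ and $\langle\Phi_x,\Phi_y\rangle=k_N(x,y)$. Bessel's inequality, applied to the right singular vectors of $A_N$, gives the first bound in (S.1). The others follow from Weyl's inequalities, because $L-L_N=(A-A_N)(A-A_N)^*$. In particular, $L$ is compact under (D2).

Under (D1),

$$\|L-L_N\|_{hs}^2=\|(I-\Pi_N)A^*A(I-\Pi_N)\|_{hs}^2\to0,$$

so the almost sure limit $k_\infty$ is the kernel of $L$. Expanding the square and using the density bound gives $\int k_N(x,y)^2dP(y)\le\iint\psi\le\kappa$. Fatou's lemma passes this to $k_\infty$. Hölder's inequality with exponents $4,4,2$ now yields

$$\|A^*h\|^2\le\iint\big(k_\infty^{1/2}|h(x)|^{1/3}\big)\big(k_\infty^{1/2}|h(y)|^{1/3}\big)|h(x)h(y)|^{2/3}dP\,dP\le\kappa^{1/2}\|h\|_{4/3}^2.$$

The $L^4$ bound follows by duality.

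Under (D2), put $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$. Then $\|A\Delta_jF\|_\infty\le2^{j/2}\|\Delta_jF\|$ and $\|A\Delta_jF\|\le C2^{-j/2}\|\Delta_jF\|$. Therefore,

$$\|AF\|_4^2=\|(AF)^2\|\le C\sum_{j\le l}2^{(j-l)/2}\|\Delta_jF\|\|\Delta_lF\|\le C\|F\|^2.\qquad\square$$

### S2. Bias and variance of the recursion

Here $N$ and $\tau$ are as in Section 2. Under (D1), we may assume $m\ge\kappa$. In both cases,

$$m\tau\asymp\sqrt m,\qquad\tau\|L_N\|_{op}\le1,\qquad m\tau\|A-A_N\|_{op}^2\le\kappa.$$

Put $T=I-\tau L_N$, $b_i=T^iAF$, and $\bar b=m^{-1}\sum_{i=1}^mb_i$. Define the seminorm

$$B(F)=\Big(\frac1m\sum_{i=0}^m\|b_i\|_4^4\Big)^{1/4}+m^{1/4}\|\bar b\|.$$

**Lemma 2.** *We have $B(F)\le C\|F\|$, with $C$ depending only on $\kappa$ and $c$. For each fixed $F$, $B(F)\to0$ as $m\to\infty$.*

*Proof.* Let $r=(A-A_N)F$, so that $m\tau\|r\|^2\le\kappa\|F\|^2$. Then

$$b_i=A\Big\{\Pi_N(I-\tau A_N^*A_N)^iF+(I-\Pi_N)F-\tau A_N^*\sum_{l<i}T^lr\Big\}.$$

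For $i\le m$ and $0<\tau\lambda\le1$,

$$\lambda\Big\{\tau\sum_{l<i}(1-\tau\lambda)^l\Big\}^2\le\lambda(m\tau\wedge\lambda^{-1})^2\le m\tau.$$

Hence the function in braces has norm at most $(2+\sqrt\kappa)\|F\|$, and Lemma 1 bounds $\|b_i\|_4$. The same spectral inequality gives $\|\bar b\|\le(m\tau)^{-1/2}\|F\|+\|r\|$. This proves the first claim.

Since $B$ vanishes on $\ker A$ and is uniformly bounded, it suffices to prove the second claim for $F=A^*h$. We have $B(F)\le B(\Pi_NF)+C\|F-\Pi_NF\|$, and the last term tends to zero. For the surface $\Pi_NF$, we have $b_i=A(A_N^*T^ih)$, with

$$\|A_N^*T^ih\|^2\le\{\|A\|_{op}^2\wedge(i\tau)^{-1}\}\|h\|^2,\qquad\|\bar b\|\le\|h\|/(m\tau).$$

Lemma 1 and $m\tau\asymp\sqrt m$ now give $B(\Pi_NF)\to0$. $\square$

The variance is governed by

$$D(x)=\sum_j\tau\lambda_j(1\wedge m\tau\lambda_j)\phi_j(x)^2.$$

By Lemma 1, $D\le m\tau^2\kappa=\kappa$ under (D1), and $D\le\tau2^N=c$ under (D2).

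**Lemma 3.** *Let $V=AF(X)+\xi$, where $E\xi^4<\infty$ and $\xi$ is orthogonal to the range of $A$. Put $v(x)=E[\xi^2|X=x]$ and $\bar e=AF-\bar f$. Then $\bar e$ lies almost surely in the closure of the range of $A$, and*

$$\mathcal E:=\max\big\{\|E\bar e^2\|,\ \sqrt m\,\|E(\bar e\otimes\bar e)\|_{hs}\big\}\le C\{B(F)^2+\|vD^{1/2}\|\}.$$

*Here $E\bar e^2$ is the function $x\mapsto E\bar e(x)^2$. The constant depends only on $\kappa$ under (D1), and is absolute under (D2).*

*Proof.* The first claim holds because $k_N(x,\cdot)=\sum_j\lambda_j\phi_j(x)\phi_j$ for almost every $x$. Write $\delta=\|vD^{1/2}\|$ and $\bar D=\|D\|_\infty$.

*Step 1: kernel bounds.* Let $K_l$ be the symmetric kernel of $T^lL_N$, and let $Q_l$ be the operator with kernel $K_l^2$. Then

$$Q_l1=\sum_j\lambda_j^2(1-\tau\lambda_j)^{2l}\phi_j^2.$$

With $\beta=4\kappa$ under (D1) and $\beta=0$ under (D2),

$$\tau^2\sum_{l<m}Q_l1\le D,\qquad\tau^2\sum_{l<m}e^{-\beta(l+1)/m}Q_l1\le\frac14. \tag{S.2}$$

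Under (D1), the second bound follows from $Q_l1\le\kappa$ and $\sum_{l\ge1}e^{-\beta l/m}\le m/\beta$. Under (D2), it follows from $D\le c$.

For $Q=\tau^2\sum_{l<m}Q_l$, the Cauchy–Schwarz inequality gives $(Qv)^2\le\bar D\,Q(v^2)$. By symmetry, $\|Qv\|\le\bar D^{1/2}\delta$.

*Step 2: martingale expansion.* Let $e_i=AF-f_i$ and $R_i=\xi_i+e_{i-1}(X_i)$. Orthogonality gives $E[\xi k_N(X,\cdot)]=0$. Thus $d_i=R_ik_N(X_i,\cdot)-L_Ne_{i-1}$ are martingale differences, and

$$e_i=b_i-\tau\sum_{j=1}^iT^{i-j}d_j. \tag{S.3}$$

Put $u_i(x)=Ee_i(x)^2$ and $w_i(x)=E[R_i^2|X_i=x]$, so that $w_i\le2v+2u_{i-1}$. Then

$$u_i\le b_i^2+\tau^2\sum_{j=1}^iQ_{i-j}w_j\le b_i^2+2Qv\,1\{i\ge1\}+2\tau^2\sum_{j<i}Q_{i-1-j}u_j. \tag{S.4}$$

Each $Q_l$ is bounded on $L^2(P)$. By induction, $u_i\in L^2(P)$ and all these second moments are finite.

*Step 3: pointwise second moments.* Multiply (S.4) by $e^{-\beta i/m}$, and regard $(i,x)\mapsto e^{-\beta i/m}u_i(x)$ as the unknown. The last term is twice an integral operator applied to this unknown, with kernel

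$$\tau^2e^{-\beta(i-j)/m}K_{i-1-j}(x,y)^2\,1\{j<i\}.$$

By (S.2), its row and column integrals are at most $1/4$, so Schur's test bounds its $L^2$ operator norm by $1/4$. Absorbing this term gives

$$U:=\Big(\frac1m\sum_{i=0}^m\|u_i\|^2\Big)^{1/2}\le2e^\beta\{B(F)^2+2\bar D^{1/2}\delta\}.$$

Jensen's inequality gives $\|E\bar e^2\|\le U$.

*Step 4: the covariance operator.* Let $h_j$ be the kernel of $I-T^{m-j+1}$, whose eigenvalues are at most $1\wedge m\tau\lambda_l$. Averaging (S.3) gives, in the order of nonnegative operators,

$$E(\bar e\otimes\bar e)\preceq\bar b\otimes\bar b+\frac1{m^2}\sum_{j=1}^mS_j,\qquad S_j=\int w_j(x)\,h_j(x,\cdot)\otimes h_j(x,\cdot)\,dP(x).$$

Using $w_j(x)w_j(y)\le\{w_j(x)^2+w_j(y)^2\}/2$, we obtain

$$\begin{aligned}\|S_j\|_{hs}^2&=\iint w_j(x)w_j(y)\langle h_j(x,\cdot),h_j(y,\cdot)\rangle^2dP\,dP\\&\le\int w_j^2\sum_l(1\wedge m\tau\lambda_l)^4\phi_l^2\,dP\le m\int w_j^2D\,dP.\end{aligned}$$

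Hence $\|S_j\|_{hs}\le2\sqrt m(\delta+\bar D^{1/2}\|u_{j-1}\|)$, and

$$\sqrt m\,\|E(\bar e\otimes\bar e)\|_{hs}\le B(F)^2+2\delta+2\bar D^{1/2}U.\qquad\square$$

### S3. Proof of Theorem 1

Take two responses $V,V'$ as in Lemma 3, fitted on different folds. At an observation in the third fold, the product of their residuals is $\xi_i\xi_i'+\zeta_i$, where

$$\zeta_i=\xi_i\bar e'(X_i)+\xi_i'\bar e(X_i)+\bar e(X_i)\bar e'(X_i).$$

Given the two fits, the $\zeta_i$ are i.i.d. with mean $\langle\bar e,\bar e'\rangle$. Independence of the fits gives

$$E\langle\bar e,\bar e'\rangle^2=\langle E(\bar e\otimes\bar e),E(\bar e'\otimes\bar e')\rangle_{hs}\le\mathcal E\mathcal E'/m.$$

Set $\varrho=\|v\|\mathcal E'+\|v'\|\mathcal E+\mathcal E\mathcal E'$. By the Cauchy–Schwarz inequality, and after combining the three folds,

$$E\zeta_i^2\le3\varrho,\qquad E\Big(n^{-1/2}\sum_{i=1}^n\zeta_i\Big)^2\le12\varrho. \tag{S.5}$$

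Apply this with $V=Z_j$, and with $V'=Z_l$ or $V'=Y-\mathbf Z^\top\boldsymbol\theta_0$. The corresponding errors are $\eta_j$, $\eta_l$, and $\epsilon$, and $E[\boldsymbol\eta\epsilon]=0$. Since (2.1) is linear in the response, whenever $\widehat\Sigma_1$ is invertible,

$$\sqrt n(\widehat{\boldsymbol\theta}-\boldsymbol\theta_0)=\widehat\Sigma_1^{-1}\Big(n^{-1/2}\sum_i\boldsymbol\eta_i\epsilon_i+\mathbf r_n\Big), \tag{S.6}$$

where each coordinate of $\mathbf r_n$ has the form $n^{-1/2}\sum_i\zeta_i$.

(i) We have $\|v\|,\|v'\|\le M^2$, so Lemmas 2 and 3 bound $\varrho$ uniformly. Thus $E\|\mathbf r_n\|^2\le C$ and $E\|\widehat\Sigma_1-\Sigma_1\|_{op}^2\le C/n$. Outside an event of probability at most $C/n$, we have $\|\widehat\Sigma_1^{-1}\|_{op}\le2M$. The claim follows from (S.6).

(ii) Under (D1), $\sum_j\mu_j^2<\infty$. Hence $j^{1/2}\mu_j\to0$, and $\int D\,dP=\sum_j(\tau\mu_j\wedge\mu_j^2)\to0$. Under (D2) with $j^{1/2}\mu_j\to0$, (S.1) gives

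$$\int D\,dP\le\tau\sum_{j\le m}\mu_j+(m\tau\mu_m)\,\tau2^N\to0.$$

Since $D$ is bounded, $\|vD^{1/2}\|\to0$ in both cases. By Lemmas 2 and 3, $\varrho\to0$, and (2.2) follows.

Finally, $\widehat{\boldsymbol\eta}_i(\widetilde Y_i-\widetilde{\mathbf Z}_i^\top\widehat{\boldsymbol\theta})-\boldsymbol\eta_i\epsilon_i$ is a vector of terms $\zeta_i$ minus $\widehat{\boldsymbol\eta}_i\widetilde{\mathbf Z}_i^\top(\widehat{\boldsymbol\theta}-\boldsymbol\theta_0)$. By (S.5), its empirical mean square is $o_p(1)$. Thus $\widehat\Sigma_2$ is consistent.

(iii) Lemmas 2 and 3 and $D\le c$ give $\limsup\mathcal E\le CM^2\sqrt c$ with $C$ absolute. Insert this in (S.5) and (S.6). $\square$

### S4. Proof of Theorem 2

*A design.* Put $a_l=\lfloor\log_2\psi(2^{-l})\rfloor$ for $l\ge0$, and $a_{-1}=0$. Define $X(t)$ through its binary digits. Those with index in $(a_{l-1},a_l]$ are constant on each dyadic time interval of length $2^{-l}$. All the bits so specified are independent and fair.

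If the smallest dyadic interval containing $s$ and $t$ has length $2^{-l}$, then $X(s)$ and $X(t)$ share their first $a_l$ digits, and their other digits are independent. Their joint density is therefore at most $2^{a_l}\le\psi(|s-t|)$. Also, $k_N(X,X')$ is a nonnegative martingale in $N$, so it converges almost surely.

If $\int\psi<\infty$, Theorem 1(i) gives the upper bound. The class contains the Gaussian linear model with this design and $F_0=\gamma_{0j}=0$, which gives the lower bound of order $1/n$.

*Collisions.* Now let $\int\psi=\infty$, so that $\sum_l2^{a_l-l}=\infty$. Fix $N$. Say that two curves collide if their first $a_N$ digits agree on some dyadic time interval of length $2^{-N}$. The following recursion is a special case of the capacity criterion for percolation on trees (Lyons, 1992).

Given that the first $a_l$ digits of two independent curves agree on a dyadic interval of length $2^{-l}$, let $q_l$ be the probability of a collision inside it. Then $q_l=2z-z^2$ with $z=2^{a_l-a_{l+1}}q_{l+1}$. Hence $1/q_l\ge1/(2z)+1/4$, that is,

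$$\frac{2^{a_l-l}}{q_l}\ge\frac{2^{a_{l+1}-l-1}}{q_{l+1}}+\frac{2^{a_l-l}}4.$$

The collision probability is thus

$$\pi_N=2^{-a_0}q_0\le\frac{4}{\sum_{l<N}2^{a_l-l}}\to0.$$

*Two mixtures.* On each dyadic time interval of length $2^{-N}$, apply an independent uniform random permutation to the $2^{a_N}$ possible strings of leading digits. Use the same permutations for all subjects, and leave later digits unchanged. Every realization preserves the density bound and the values $k_j(X,X')$ for $j\ge a_N$.

Take $p=1$; for larger $p$, append independent standard normal predictors with zero coefficients. Let $\sigma\in\{-1,1\}$ encode the original first digit, which is constant in time because $a_0\ge1$. For fixed permutations, $\sigma/2=AF(X)$ for a surface with values $\pm1/2$. Consider two models.

1. Given $X$, the variables $Y,Z\in\{-1,1\}$ are independent, each with mean $\sigma/2$. Here $\theta_0=0$ and $F_0=\gamma_0=F$.
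2. The pair $(Y,Z)$ has the same marginal law as in the first model, but is independent of $X$. Then $E[Y|Z]=Z/4$, so $\theta_0=1/4$ and $F_0=\gamma_0=0$.

Both belong to $\mathcal P(\psi,2)$. Condition on the original curves and on all $(Y_i,Z_i)$. If no two curves collide, the permuted strings form uniformly distributed distinct $n$-tuples, independently across time intervals. The later digits are independent of everything else. Thus both mixtures are within $\binom n2\pi_N$ in total variation of one common law.

For any estimate, the average of its losses at $0$ and $1/4$ is at least $1/64$. Therefore $\mathcal R_n\ge(1-n^2\pi_N)/64$. Let $N\to\infty$. $\square$

### S5. Proof of Theorem 3

As above, it suffices to take $p=1$. Let $P_F$ be the law of the sample when $Z=AF(X)+\eta$ and $Y=AF(X)+\epsilon$, where $(\eta,\epsilon)$ is standard normal and independent of $X$. Here $\theta_0=0$. Suppose that, for every $F$,

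$$S_n(F)=\sqrt n\,\widetilde\theta-n^{-1/2}\sum_i\{Z_i-AF(X_i)\}\{Y_i-AF(X_i)\}$$

tends to zero in $P_F$-probability.

The function $h_n(F)=E_F(|S_n(F)|\wedge1)$ is continuous on $L^2(\mathcal W)$, because $P_F$ is continuous in total variation and $S_n(F)$ is continuous in probability. By Baire's theorem, there are $n_0$ and a closed ball, with center $F_*$ and radius $r>0$, on which $h_n\le1/4$ for all $n\ge n_0$.

There are $a>0$ and infinitely many $\nu$ with $\mu_\nu\ge2a\nu^{-1/2}$. For large such $\nu$, take the least $N$ with $\kappa2^{-N}\le a\nu^{-1/2}$. By (S.1),

$$\lambda_\nu\ge a\nu^{-1/2},\qquad\ell:=\frac1\nu\sum_{j\le\nu}\phi_j^2\le\frac{2^N}{\nu\lambda_\nu}\le\frac{2\kappa}{a^2}.$$

Let $n=\lceil R^2\nu\rceil$ with $R=4/(ar^2)$. The functions $\chi_j=\lambda_j^{-1/2}A_N^*\phi_j$ are orthonormal and satisfy $A\chi_j=\lambda_j^{1/2}\phi_j$. With independent standard normal $g_j$, put

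$$G=\sum_{j\le\nu}(\sqrt n\,\nu\lambda_j)^{-1/2}g_j\chi_j.$$

Then $E\|G\|^2\le1/(aR)=r^2/4$. Let $\mathbb Q$ be the law obtained by drawing $G$ and then drawing the sample from $P_{F_*+G}$. For $n\ge n_0$, Markov's inequality gives

$$E_{\mathbb Q}(|S_n(F_*+G)|\wedge1)\le1/2. \tag{S.7}$$

Given the curves, the variables $G_i=AG(X_i)$ are centered Gaussian with covariance matrix $\Gamma_{il}=(\sqrt n\,\nu)^{-1}\sum_{j\le\nu}\phi_j(X_i)\phi_j(X_l)$. The Kullback–Leibler divergence of the law of the sample under $\mathbb Q$ from $P_{F_*}$ is

$$\tfrac12E\{\mathrm{tr}(2\Gamma)-\log\det(I+2\Gamma)\}\le E\|\Gamma\|_{hs}^2\le\|\ell\|^2+n/\nu=O(1).$$

Bounded divergence implies contiguity, so $S_n(F_*)\to0$ in $\mathbb Q$-probability. On the other hand,

$$S_n(F_*+G)-S_n(F_*)=n^{-1/2}\sum_iG_i^2+n^{-1/2}\sum_iG_i(\eta_i+\epsilon_i).$$

Given the curves, the first term has mean $n^{-1}\sum_i\ell(X_i)$ and variance $2\|\Gamma\|_{hs}^2/n$. These tend in probability to $1$ and $0$, respectively. The second term has mean square $2n^{-1/2}$. Hence $S_n(F_*+G)\to1$ in $\mathbb Q$-probability, which contradicts (S.7).

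For the last assertion, suppose $X$ has total variation at most $V$ with probability $q>0$. Such a graph meets at most $2^N(2+V)$ of the $4^N$ dyadic squares $S$ of side $2^{-N}$. The functions $2^N1_S$ are orthonormal and $\sum_SA1_S=1$. By the inequalities of Ky Fan and Cauchy–Schwarz,

$$\sum_{j\le4^N}\mu_j\ge4^NE\sum_S\{A1_S(X)\}^2\ge\frac{q\,2^N}{2+V}.$$

This excludes $\mu_j=o(j^{-1/2})$. $\square$

### S6. Proof of Theorem 4

For (a), assign independent fair signs to the dyadic intervals of length $2^{-N}$, and let $\sigma$ be the sign of the interval containing the constant curve. Use the two models in Section S4. Their mixtures agree whenever the $n$ curves occupy distinct intervals, an event whose probability tends to one as $N\to\infty$. This gives the bound $1/64$.

Now let $s_2>0$. Write $X(t)=\Lambda_0(W_0(t))$, where $W_0$ is standardized, with correlation function $\rho$. Let $q=\Lambda_0'$, and let $\varphi$ be the standard normal density. The functions $q$, $q'/q$, and $(1+y^2)\varphi(y)/q(y)^3$ are bounded.

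Take $G=F-\Pi_NF$ and $J$ as in (3.1). Expand $G(t,\Lambda_0(y))=\sum_{l\ge0}g_l(t)H_l(y)$ in orthonormal Hermite polynomials. Since $\varphi/q$ is bounded, $\sum_l\|g_l\|^2\le C\|F\|^2$. For any polynomial $h$, integration by parts gives

$$\Big|\int G(t,\Lambda_0)h\varphi\,dy\Big|=\Big|\int J(t,\Lambda_0)(h\varphi/q)'\,dy\Big|\le C\|J(t,\cdot)\|\Big\{\int(h^2+h'^2)\varphi\,dy\Big\}^{1/2}.$$

If $h=\sum_lh_lH_l$, the last integral equals $\sum_l(1+l)h_l^2$. Duality and (3.1), followed by the Cauchy–Schwarz inequality, give

$$\sum_l\frac{\|g_l\|^2}{1+l}\le C4^{-N}\|F\|^2,\qquad\sum_l\frac{\|g_l\|^2}{\sqrt{1+l}}\le C2^{-N}\|F\|^2. \tag{S.8}$$

By Mehler's formula and Young's inequality,

$$\|AG\|^2=\sum_l\iint g_l(s)g_l(t)\rho(s-t)^l\,ds\,dt\le\sum_lr_l\|g_l\|^2,\qquad r_l=\int_{-1}^1|\rho(u)|^l\,du. \tag{S.9}$$

Normalize $s_2$ by the variance of $W$. Fatou's lemma gives $\liminf_{u\to0}\{1-\rho(u)\}/u^2\ge s_2/2$. Thus, for every $b\in(0,s_2/2)$, we have $|\rho(u)|\le e^{-bu^2}$ near zero.

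If $|\rho(u_0)|=1$, then $|\rho(u_0+u)|=|\rho(u)|$ for all $u$. There are therefore only finitely many such points in $[-1,1]$, say $d$, and $|\rho|$ is bounded away from one outside their neighborhoods. It follows that

$$\limsup_{l\to\infty}\sqrt l\,r_l\le d\sqrt{\pi/b}.$$

Together with (S.8) and (S.9), this proves (D2).

If $s_2<\infty$, then $W$ has a version with absolutely continuous paths, and Theorem 3 completes (b).

If $s_2=\infty$, then $\sqrt l\,r_l\to0$. For each $\varepsilon>0$, we then have $r_l\le\varepsilon(1+l)^{-1/2}+C_\varepsilon(1+l)^{-1}$. By (S.8) and (S.9), $\|A-A_N\|_{op}^2=o(2^{-N})$. Choosing $2^N\in[\varepsilon\sqrt j,2\varepsilon\sqrt j)$ in (S.1) gives $\limsup_jj^{1/2}\mu_j\le2\varepsilon$. Hence $j^{1/2}\mu_j\to0$, and Theorem 1(ii) completes (c). $\square$
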